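\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}

\begin{document}

\title{Multishot Decoding in the Diamond Network:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cotardo, Matthews, Ravagnani and Shapiro. If the adversary may move between rounds and the intermediate nodes process each round separately, then the $i$-shot capacity of the Diamond Network over $q\ge2$ symbols is $\log_q(q-1)$. The proof splits the inputs of a single round into at most $q-1$ classes of pairwise confusable words. The same lemma gives the capacity $\log_q(q^i-1)/i$ when the adversary stays on one edge and the nodes may process all $i$ rounds together.
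\end{abstract}

\section{Introduction}

In network coding, intermediate nodes compute with the symbols they receive~\cite{ACLY}. A framework for zero-error communication against an adversary who controls only part of a network was developed in~\cite{RK}. The Diamond Network is a minimal example in which the cut-set bounds of that framework are not attained. Over $q$ symbols, its one-shot capacity is $\log_q(q-1)$, as shown in~\cite{BR}. One-shot results for families containing this network can be found in~\cite{BKR,Kurz,HKKR}.

Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS} considered $i$ uses of the network. Their main theorem says that the capacity is still $\log_q(q-1)$ if the adversary may attack a different edge in each round and each round has its own network code. For an adversary who stays on one edge, they give the value $\log_q(q^i-1)/i$. The extended version~\cite[Propositions~4.2 and~4.3]{CMRS2} quotes both formulas and goes on to other networks.

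The two upper bounds are treated separately in~\cite{CMRS}. For the stationary adversary, three lemmas lead to a quadratic inequality for the size of the code. For the moving adversary, the argument compares Hamming weights in an auxiliary channel and assumes that the source avoids a reserved symbol.

In this paper, both upper bounds follow from one fact about a single round: for every network code, the inputs can be labeled with $q-1$ labels so that equally labeled inputs are confusable. A codeword is then determined by its sequence of labels. Nothing is assumed about the outer code, and no earlier capacity result is used.

Such a labeling is a clique cover of the confusability graph, and bounding a product channel in this way goes back to Shannon~\cite{Shannon}. The capacity-achieving scheme and the attacks we use come from~\cite{BR}. Our contribution is the labeling in Lemma~\ref{lem:label}.

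Section~\ref{sec:model} fixes the model. Section~\ref{sec:one} constructs the labeling and treats the stationary adversary. It also shows that, for $i\ge2$, the formula $\log_q(q^i-1)/i$ fails if the nodes must process each round separately. Section~\ref{sec:two} proves the main theorem, using only Proposition~\ref{prop:scheme} and Lemmas~\ref{lem:attack} and~\ref{lem:label}, and then recovers the capacities of the other networks in~\cite{CMRS}. Section~\ref{sec:open} lists two questions.

\section{Network Decoding}\label{sec:model}

Throughout, $\mA$ is a finite \textbf{alphabet} with $q\ge2$ elements and $i$ is a positive integer. We fix $\star\in\mA$ and put $\mA'=\mA\setminus\{\star\}$.

\begin{definition}[see~\cite{RK}]
A \textbf{channel} $\Omega$ assigns to each input $x$ a nonempty set $\Omega(x)$ of possible outputs. Inputs $x,y$ are \textbf{confusable} if $\Omega(x)\cap\Omega(y)\ne\emptyset$. An (\textbf{outer}) \textbf{code} is a nonempty set of inputs. It is \textbf{unambiguous} if no two distinct codewords are confusable. The \textbf{product} $\Omega_1\times\cdots\times\Omega_i$ assigns to $(x^1,\ldots,x^i)$ the set $\Omega_1(x^1)\times\cdots\times\Omega_i(x^i)$.
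\end{definition}

The network $([m_1,m_2],[n_1,n_2])$ has a source $S$, intermediate nodes $V_1,V_2$ and a terminal $T$. There are $m_k$ edges from $S$ to $V_k$ and $n_k$ edges from $V_k$ to $T$, each carrying one symbol per round. The adversary may alter the symbols on at most $t$ edges leaving $S$.

\begin{definition}
A \textbf{network code} is a pair $\mF=(f,g)$ of functions $f:\mA^{m_1}\to\mA^{n_1}$ and $g:\mA^{m_2}\to\mA^{n_2}$, applied at $V_1$ and $V_2$. Its channel $\Omega_\mF$ assigns to $x\in\mA^{m_1+m_2}$ the set of all pairs $(f(z'),g(z''))$ such that the concatenation $(z'\mid z'')$ differs from $x$ in at most $t$ positions.
\end{definition}

The \textbf{Diamond Network} is $\mD=([1,2],[1,1])$ with $t=1$. The edge $e_1$ enters $V_1$, and $e_2,e_3$ enter $V_2$. Thus, for $x\in\mA^3$,
\[
\Omega_\mF(x)=\{(f(z_1),g(z_2,z_3)) : d_{\mathrm H}(x,z)\le1\},
\]
where $d_{\mathrm H}$ is the Hamming distance on $\mA^3$.

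For $i$ rounds, we consider the two scenarios of~\cite{CMRS}.
\begin{itemize}
\item[A.1] The adversary selects $t$ edges once for all rounds.
\item[A.2] The adversary selects $t$ edges anew in each round.
\end{itemize}
A symbol on a selected edge may be replaced arbitrarily or left as it is.

The source and the terminal may always code across rounds. The intermediate nodes work \textbf{round by round} if they apply some network code $\mF_j$ to the symbols of round $j$, for each $j$. They work \textbf{on blocks} if they apply an arbitrary network code over the alphabet $\mA^i$. The first mode is a special case of the second.

\begin{definition}
Given a scenario and a mode, the \textbf{$i$-shot capacity} $C_i$ is the maximum of $\log_q(|C|)/i$ over all network codes of that mode and all outer codes $C$ that are unambiguous for the resulting $i$-round channel.
\end{definition}

\section{Multishot Regime I}\label{sec:one}

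In Scenario~A.1, regard the $i$ symbols sent on an edge as one element of $\mA^i$. If the nodes work on blocks, then $i$ uses of a network are exactly one use over $\mA^i$. We therefore study a single use over an arbitrary alphabet.

\subsection{The Diamond Network}

We begin with the scheme of~\cite[Proposition~III.3]{BR}.

\begin{proposition}\label{prop:scheme}
Let $f$ be the identity, and let $g(b,c)$ be $b$ if $b=c$ and $\star$ otherwise. Then the code $\{(a,a,a):a\in\mA'\}$ is unambiguous for $\Omega_{(f,g)}$.
\end{proposition}
\begin{proof}
Suppose that $(a,a,a)$ is sent and $(u,w)$ is received. At least one of $e_2,e_3$ delivers $a$, so $w\in\{a,\star\}$. If $w=\star$, then $e_2$ or $e_3$ was altered, so $u=a$. The terminal recovers $a$ by reading $w$ if $w\ne\star$, and $u$ otherwise.
\end{proof}

Now let $\mF=(f,g)$ be any network code for $\mD$. The \textbf{value} of an input $x\in\mA^3$ is $v(x)=g(x_2,x_3)$. The next observation is used in~\cite[Claim~C]{BR} and~\cite[Lemma~11]{Kurz}.

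\begin{lemma}\label{lem:attack}
Let $x,y\in\mA^3$. If $v(y)=g(b,c)$ with $b=x_2$ or $c=x_3$, then $x$ and $y$ are confusable. In particular, inputs with the same value are confusable.
\end{lemma}
\begin{proof}
The adversary can turn $x$ into $(x_1,b,c)$ and $y$ into $(x_1,y_2,y_3)$. Both produce the output $(f(x_1),v(y))$.
\end{proof}

The values thus split the inputs into at most $q$ classes of pairwise confusable words. The key step is to distribute the class of $\star$ among the others.

\begin{lemma}\label{lem:label}
For every network code $\mF$ for $\mD$, there is a map $\lambda:\mA^3\to\mA'$ such that $x$ and $y$ are confusable for $\Omega_\mF$ whenever $\lambda(x)=\lambda(y)$.
\end{lemma}
\begin{proof}
If $v(x)\ne\star$, put $\lambda(x)=v(x)$. If $v(x)=\star$, let $\lambda(x)$ be an element of $\mA'$ of the form $g(x_2,c)$ if there is one, and any element of $\mA'$ otherwise.

Let $\lambda(x)=\lambda(y)$. By Lemma~\ref{lem:attack} we may assume $v(x)\ne v(y)$. Then exactly one of these values is $\star$, say $v(x)=\star$, and so $v(y)=\lambda(y)=\lambda(x)$. By the choice of $\lambda(x)$, there are two cases.
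\begin{itemize}
\item We have $v(y)=g(x_2,c)$ for some $c$. Then Lemma~\ref{lem:attack} applies.
\item We have $g(x_2,c)=\star$ for all $c$. Then $v(x)=g(x_2,y_3)$, and Lemma~\ref{lem:attack} applies with $x$ and $y$ exchanged.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:fixed}
In Scenario~A.1, an unambiguous code for $\mD$ has at most $q^i-1$ words, in either mode. If the nodes work on blocks, then
\[
C_i(\mD)=\frac{\log_q(q^i-1)}{i}.
\]
\end{proposition}
\begin{proof}
Work over the alphabet $\mA^i$. The map of Lemma~\ref{lem:label} takes at most $q^i-1$ values and is injective on every unambiguous code. Proposition~\ref{prop:scheme} attains the bound.
\end{proof}

\subsection{The Role of the Conventions}

This subsection compares Proposition~\ref{prop:fixed} with~\cite[Section~III]{CMRS} and is not used later. The upper bound there applies the node functions to blocks, as we do. The lower bound there works round by round, against a \textbf{forced} adversary who must alter the selected edge in every round.

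That lower bound is also immediate. Use the network code of Proposition~\ref{prop:scheme} in each round, and send a block $a\ne(\star,\ldots,\star)$ on all three edges. If $e_2$ or $e_3$ is attacked by a forced adversary, then $V_2$ sends $(\star,\ldots,\star)$ and $V_1$ sends $a$. Otherwise $V_2$ sends $a$. This gives $q^i-1$ codewords.

However, if $i\ge2$ and the nodes work round by round, then $q^i-1$ is not the optimum against either adversary.

\begin{example}
Against a forced adversary, $q^i$ codewords are possible. Send any $a\in\mA^i$ on all three edges. Let $V_1$ forward its input, and let $V_2$ forward $e_2$ in the first round and $e_3$ afterwards. Let $(u,w)$ be the received blocks. If $e_1$ is attacked, then $w=a$ and the blocks differ in every round. Otherwise $u=a$ and the blocks agree in some round. So $T$ recovers $a$.
\end{example}

\begin{remark}\label{rem:free}
Against the unforced adversary of Scenario~A.1, at most $q^i-2$ codewords are possible. Suppose that $C$ is unambiguous with $q^i-1$ words, and apply Lemma~\ref{lem:attack} over $\mA^i$. The values of the codewords are distinct, so they miss exactly one block $s$. Choose $x\in C$ whose value differs from $s$ in every round, and choose $y\in C\setminus\{x\}$. The lemma gives $g(x_2,c)\in\{v(x),s\}$ for all $c$, and also $g(x_2,y_3)\in\{v(y),s\}$. Hence $g(x_2,y_3)=s$. Let $c$ agree with $y_3$ in the first round and with $x_3$ afterwards. Then $g(x_2,c)$ agrees with $s$ in the first round and with $v(x)$ afterwards. It therefore equals neither, a contradiction.
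\end{remark}

\section{Multishot Regime II}\label{sec:two}

\subsection{The Diamond Network}

As in~\cite[Section~IV]{CMRS}, we consider Scenario~A.2 with an arbitrary network code $\mF_j$ in round $j$. The $i$-round channel is
\[
\Omega_{\mF_1}\times\cdots\times\Omega_{\mF_i}.
\]
The main theorem now follows by labeling each round.

\begin{theorem}\label{thm:main}
Let $q\ge2$ and $i\ge1$. In Scenario~A.2, with nodes working round by round, the largest unambiguous code for $\mD$ has $(q-1)^i$ words. That is,
\[
C_i(\mD)=\log_q(q-1).
\]
\end{theorem}
\begin{proof}
Let $C\subseteq(\mA^3)^i$ be unambiguous, and let $\lambda_j$ be the map given by Lemma~\ref{lem:label} for $\mF_j$. Consider the map $C\to(\mA')^i$ given by
\[
(x^1,\ldots,x^i)\longmapsto(\lambda_1(x^1),\ldots,\lambda_i(x^i)).
\]
Two codewords with the same image have a common output in each round, and hence a common output of the product channel. They are therefore equal, which proves $|C|\le(q-1)^i$.

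Conversely, using Proposition~\ref{prop:scheme} in every round transmits an arbitrary element of $(\mA')^i$.
\end{proof}

The optimal scheme uses the same network code in all rounds, so the theorem also holds if one requires $\mF_1=\cdots=\mF_i$.

\begin{remark}
The argument in~\cite[Section~IV]{CMRS} passes to the channel that alters at most one of three symbols, with no intermediate nodes. It bounds the codes for that channel by $q-1$, on the grounds that $\star$ is not sent. For arbitrary outer codes this step is unavailable, since the full repetition code is unambiguous for that channel and has $q$ words. In the proof above, codewords may contain $\star$, and only their labels avoid it.
\end{remark}

\subsection{Families $\mathfrak C$ and $\mathfrak D$}

For completeness, we treat the remaining networks of~\cite{CMRS}. These are $\mathfrak C_t=([t,t+1],[t,t])$ for $t\ge2$ and $\mathfrak D_t=([2t,2t],[1,1])$ for $t\ge1$, each with an adversary on at most $t$ source edges. The \textbf{Mirrored Diamond Network} is $\mathfrak D_1$. Their one-shot capacities are due to~\cite{BR,BKR}, and we include a proof.

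\begin{proposition}
The networks $\mathfrak C_t$ ($t\ge2$) and $\mathfrak D_t$ ($t\ge1$) have $i$-shot capacity $1$ in both scenarios and both modes.
\end{proposition}
\begin{proof}
A code that is unambiguous in any of these settings is unambiguous for one use over $\mA^i$. Conversely, a one-shot scheme can be repeated in all of them. It thus suffices to treat $i=1$ over every alphabet.

Any two words of length $2t$ can be made equal by altering at most $t$ symbols of each. So two inputs of $\mathfrak C_t$ are confusable if their first symbols agree. Likewise, two inputs of $\mathfrak D_t$ are confusable if they give the same error-free output at $V_2$. In both cases $|C|\le q$. To attain this bound, send any $a\in\mA$ on all source edges.

In $\mathfrak D_t$, each node sends the symbol it receives more than $t$ times, or $\star$ if there is none. Each node then sends $a$ or $\star$. At least one node sees fewer than $t$ errors and sends $a$. So $T$ reads a received symbol other than $\star$ if there is one, and $\star$ otherwise.

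In $\mathfrak C_t$, the node $V_1$ forwards its input. If the $t+1$ inputs of $V_2$ agree, they equal $a$, and $V_2$ sends $(a,\ldots,a)$. Otherwise $V_2$ discards two unequal inputs, as in the majority vote algorithm of~\cite{BM}. It sends the other $t-1$, followed by a symbol that makes the word nonconstant. At least one error has been discarded. Ignoring the added symbol, $T$ then holds $2t-1$ symbols with at most $t-1$ errors, and takes the majority.
\end{proof}

\section{Open Questions}\label{sec:open}

Two combinations of scenario and mode for the Diamond Network are not settled here. The first is Scenario~A.1 with nodes working round by round. For $i\ge2$, Theorem~\ref{thm:main} and Remark~\ref{rem:free} place the largest code size between $(q-1)^i$ and $q^i-2$.

The second is Scenario~A.2 with nodes working on blocks, where the answer can exceed $(q-1)^i$. For $q=i=2$, send one bit $a$ on all edges in both rounds, and let $V_1$ forward. If the inputs of $V_2$ agree in some round, then $V_2$ knows $a$ and sends $(a,a)$. Otherwise it sends $(0,1)$, which tells $T$ that $e_1$ was never attacked. This gives two codewords instead of one. It would be interesting to find the exact capacity in both cases.

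\begin{thebibliography}{10}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

\bibitem{RK}
A.~Ravagnani and F.~R. Kschischang, ``Adversarial network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, pp.~198--219, 2019.

\bibitem{BR}
A.~Beemer and A.~Ravagnani, ``The curious case of the Diamond Network,'' arXiv:2107.02144, 2021.

\bibitem{BKR}
A.~Beemer, A.~B. K{\i}l{\i}\c{c}, and A.~Ravagnani, ``Network decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~6, 2023; arXiv:2205.14655.

\bibitem{Kurz}
S.~Kurz, ``Capacity of an infinite family of networks related to the diamond network for fixed alphabet sizes,'' arXiv:2212.00060, 2022.

\bibitem{HKKR}
C.~Hojny, A.~B. K{\i}l{\i}\c{c}, S.~Kurz, and A.~Ravagnani, ``Capacity of non-separable networks with restricted adversaries,'' arXiv:2603.08246, 2026.

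\bibitem{CMRS}
G.~Cotardo, G.~L. Matthews, A.~Ravagnani, and J.~Shapiro, ``Multishot adversarial network decoding,'' arXiv:2307.08839, 2023.

\bibitem{CMRS2}
G.~Cotardo, G.~L. Matthews, A.~Ravagnani, and J.~Shapiro, ``Multishot capacity of networks with restricted adversaries,'' arXiv:2506.03361, 2025.

\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{BM}
R.~S. Boyer and J~S. Moore, ``MJRTY: A fast majority vote algorithm,'' in \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991, pp.~105--117.

\end{thebibliography}

\end{document}
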